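# A SHORT PROOF AND A CORRECTION OF THE CONVERGENCE THEOREM FOR A NONMONOTONE TRUST REGION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained convergence proof is given for the nonmonotone trust region algorithm of Liu and Ma (J. Comput. Math. 32 (2014), pp. 476–490). It rests on one observation: if the gradients stay away from zero, then every late successful iteration is followed by another successful one. We assume that the objective is continuously differentiable and bounded below, and that the model matrices are bounded. The original theorem needs a correction. With the printed radius update and arbitrary admissible steps, it holds if and only if $c_2\tau\ge1$, where $c_2$ is the expansion factor and $\tau$ is the model decrease constant. The same proof covers all parameter values if the explicit step of Liu and Ma or an exact subproblem solution is used, or if successful iterations do not reduce the radius. Their superlinear convergence theorem follows under its original hypotheses, without Lipschitz continuity of the Hessian.

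*Mathematics subject classification:* 90C30.

*Key words:* Unconstrained optimization; Nonmonotone trust region method; Radius update; Global convergence; Superlinear convergence.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\Re^n} f(x), \tag{1.1}$$

where $f:\Re^n\to\Re$ has a continuous gradient $g$. At an iterate $x_k$, write $f_k=f(x_k)$ and $g_k=g(x_k)$. A trust region method takes as its trial step $d_k$ an approximate solution of

$$\min_{\|d\|\le\Delta_k}\ \phi_k(d)=g_k^Td+\frac12d^TB_kd, \tag{1.2}$$

where $B_k$ is symmetric and the norm is Euclidean. A monotone method accepts the step when $f_k-f(x_k+d_k)$ is at least a fixed fraction of the decrease in $\phi_k$.

Nonmonotone methods replace $f_k$ in this test by a reference value that may be larger. Grippo, Lampariello and Lucidi [7] used the maximum of several recent function values in a line search, and Deng, Xiao and Zhou [5] carried that idea over to trust regions. Zhang and Hager [14] used a weighted average instead, and Mo, Liu and Yan [10] gave a trust region version. Gu and Mo [8] worked with the recursion

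$$D_0=f_0,\qquad D_{k+1}=\eta D_k+(1-\eta)f_{k+1}. \tag{1.3}$$

Liu and Ma [9] combined (1.3) with a radius proportional to the length of the last trial step. Their main result [9, Theorem 3.1] asserts that $\liminf_{k\to\infty}\|g_k\|=0$ if the initial level set is bounded, $g$ is Lipschitz continuous on it, and $\{B_k\}$ is bounded. The proof uses three lemmas, one of them quoted from [10]. It then splits the iterations into alternating runs of failures and successes in order to show that $\Delta_k\to0$. Ahookhosh and Ghaderi [1] treat related reference values, also through a chain of preparatory lemmas.

The shortest related arguments known to us are for monotone methods, and they are of two kinds. Powell [12] and Moré [11] bound the sum of the radii, or step lengths, over all iterations in terms of the sum over the successful ones. The other route [2, Section 6.4], recently put in axiomatic form by Rieussec and Bastin [13, Theorem 3.2], first establishes a lower bound of the type

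$$\Delta_k\ge\kappa\min_{j\le k}\|g_j\|,\qquad \kappa>0, \tag{1.4}$$

and then treats finitely and infinitely many successes separately. Like the proof in [9], both routes need an estimate for the radius that is carried through the unsuccessful iterations.

Our proof omits that estimate. If the gradients stay away from zero, then late successful iterations have small radii. The next radius is then also small, so the next iteration succeeds too. Thus failures stop altogether, and only successful iterations remain to be examined. The proof uses no decomposition into runs, no summation over failures, no bound (1.4) and no Lipschitz constant.

The ingredients around this observation are known. The treatment of $D_k$ goes back to [14, 8], and the brief induction used here appears for proximal gradient methods in De Marchi [4, Lemmas 4.1 and 4.2]. Summability over the successful iterations and acceptance at small radii are classical [12, 11], and these two papers are the closest to our argument. Comparing a radius with the one at the preceding success is used in [3] and [9] to prove $\Delta_k\to0$. We use it to exclude the next failure.

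The theorem of [9] cannot be proved exactly as printed, because it is false for some parameter values. The last step of its proof uses $\Delta_{k+1}\ge\Delta_k$ at successful iterations. This agrees with the verbal description of the method, but it does not follow from the printed update $\Delta_{k+1}=c_2\|d_k\|$. We prove the printed statement whenever $c_2\tau\ge1$, with $\tau$ as in (2.1) below, and give a counterexample whenever $c_2\tau<1$. We also prove it for all parameter values when the explicit step of [9] is used, and when the radius is not reduced after a success.

Section 2 states the algorithm. Section 3 contains the whole proof of global convergence, and Section 4 derives the superlinear rate. Section 5 gives two examples, and Section 6 concludes.

## 2. The Nonmonotone Trust Region Algorithm

Put $Pred_k=\phi_k(0)-\phi_k(d_k)$. For a fixed $\tau\in(0,1)$, a trial step is called admissible if

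$$\|d_k\|\le\Delta_k,\qquad Pred_k\ge\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}, \tag{2.1}$$

where the quotient is $+\infty$ if $B_k=0$. The step is tested by the ratio

$$\rho_k=\frac{D_k-f(x_k+d_k)}{Pred_k}. \tag{2.2}$$

**Algorithm 2.1.** (*Liu and Ma* [9])

**Step 0** *Take $x_0\in\Re^n$, a symmetric $B_0$, $\Delta_0>0$, $\eta,\mu\in(0,1)$ and $0<c_1<1<c_2$. Let $k=0$.*

**Step 1** *Stop if $g_k=0$.*

**Step 2** *Find an admissible $d_k$, and evaluate $\rho_k$ from (1.3) and (2.2).*

**Step 3** *If $\rho_k<\mu$, let $x_{k+1}=x_k$ and $\Delta_{k+1}=c_1\|d_k\|$.*

**Step 4** *If $\rho_k\ge\mu$, let $x_{k+1}=x_k+d_k$ and*

$$\Delta_{k+1}=c_2\|d_k\|. \tag{2.3}$$

**Step 5** *Choose a symmetric $B_{k+1}$, increase $k$ by one and return to Step 1.*

To cover the method as it is described in words in [9], we also consider the variant in which (2.3) is replaced by any choice with

$$\Delta_k\le\Delta_{k+1}\le c_2\Delta_k, \tag{2.4}$$

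for instance $\Delta_{k+1}=\max\{\Delta_k,c_2\|d_k\|\}$.

If $g_k\ne0$ and $\Delta_k>0$, then $Pred_k>0$, so $d_k\neq0$ and $\Delta_{k+1}>0$. Both versions are therefore well defined. Let $I=\{k\mid\rho_k\ge\mu\}$ be the set of successful iterations. In both versions,

$$\Delta_{k+1}\le c_2\Delta_k\quad(k\in I),\qquad \Delta_{k+1}\le c_1\Delta_k\quad(k\notin I). \tag{2.5}$$

The explicit step given in [9, Section 2] is $-B_k^{-1}g_k$, scaled back to the boundary when it lies outside the trust region. It satisfies $\|d_k\|=\Delta_k$ or $B_kd_k=-g_k$, and so does every exact solution of (1.2). Either equation implies

$$\|d_k\|\ge\min\{\Delta_k,\|g_k\|/\|B_k\|\}. \tag{2.6}$$

## 3. Global Convergence

As in [9], we consider a run that does not terminate, so that $g_k\ne0$ for every $k$. We use two assumptions.

**Assumption 3.1.** *The continuously differentiable function $f$ is bounded below.*

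**Assumption 3.2.** *There is $M>0$ such that $\|B_k\|\le M$ for all $k$.*

Both follow from the hypotheses of [9, Theorem 3.1], since a continuous function with a nonempty bounded level set attains its minimum.

**Lemma 3.1.** *For every $k$ we have $f_k\le D_k$. Under Assumption* 3.1, *$\sum_{k\in I}Pred_k<\infty$.*

*Proof.* Suppose that $f_k\le D_k$, as is the case for $k=0$. Then $f_{k+1}\le D_k$, because $f_{k+1}=f_k$ for $k\notin I$ and $D_k-f_{k+1}\ge\mu Pred_k$ for $k\in I$. By (1.3), $f_{k+1}\le D_{k+1}\le D_k$, which completes the induction. Summing $D_k-D_{k+1}=(1-\eta)(D_k-f_{k+1})$ now gives $(1-\eta)\mu\sum_{k\in I}Pred_k\le f_0-\inf f$. □

**Theorem 3.1.** *Let Assumptions* 3.1 *and* 3.2 *hold, and let Algorithm* 2.1 *be run in any one of the following ways:*

(a) *with update* (2.3), *arbitrary admissible steps and $c_2\tau\ge1$;*

(b) *with update* (2.3) *and admissible steps that satisfy* (2.6);

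(c) *with update* (2.4) *and arbitrary admissible steps.*

*Then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Otherwise there is $\epsilon>0$ with $\|g_k\|\ge\epsilon$ for all $k$. Then $Pred_k\ge\tau\epsilon\min\{\Delta_k,\epsilon/M\}$. By Lemma 3.1 these minima are summable over $I$. Only finitely many of the summands can equal $\epsilon/M$, so

$$\sum_{k\in I}\Delta_k<\infty. \tag{3.1}$$

The iterate moves only when $k\in I$, so $\{x_k\}$ is bounded.

*A small radius gives a success.* By the mean value theorem, for some $\xi_k\in(0,1)$,

$$f_k-f(x_k+d_k)-Pred_k=\big(g_k-g(x_k+\xi_kd_k)\big)^Td_k+\frac12d_k^TB_kd_k .$$

Since $g$ is uniformly continuous on bounded sets and $\|B_k\|\le M$, there is $\delta\in(0,\epsilon/M]$ such that, whenever $\Delta_k\le\delta$, the right side has absolute value at most $(1-\mu)\tau\epsilon\Delta_k\le(1-\mu)Pred_k$. As $D_k\ge f_k$, it follows that

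$$\Delta_k\le\delta\quad\Longrightarrow\quad k\in I. \tag{3.2}$$

*A late success gives another success.* The set $I$ is infinite, since by (2.5) an unending run of failures would bring the radius below $\delta$. For every large $k\in I$, (3.1) gives $\Delta_{k+1}\le c_2\Delta_k\le\delta$, and hence $k+1\in I$. Thus $I$ contains all large $k$, and (3.1) becomes

$$\sum_{k=0}^\infty\Delta_k<\infty. \tag{3.3}$$

*Successes cannot shrink the radius this fast.* Let $k$ be large, so that $k\in I$ and the minimum in (2.1) and (2.6) is $\Delta_k$. In cases (b) and (c) we get $\Delta_{k+1}\ge\Delta_k>0$, contrary to (3.3). In case (a) we have $\|d_k\|=\Delta_{k+1}/c_2\le\tau\Delta_{k+1}$, so

$$\tau\|g_k\|\Delta_k\le Pred_k\le\|d_k\|\big(\|g_k\|+M\Delta_k\big)\le\tau\Delta_{k+1}\big(\|g_k\|+M\Delta_k\big).$$

Division by $\tau\|g_k\|\Delta_k\Delta_{k+1}$ gives $1/\Delta_{k+1}\le1/\Delta_k+M/\epsilon$. Hence $1/\Delta_k=O(k)$, which contradicts (3.3) because the harmonic series diverges. □

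**Remark 3.1.** Conditions (a)–(c) enter only in the last paragraph. Under Assumptions 3.1 and 3.2 alone, the conclusion can therefore fail in just one way: all but finitely many steps are accepted while the radii form a convergent series. Example 5.1 shows that this can happen whenever $c_2\tau<1$.

## 4. Local Superlinear Convergence

We next recover [9, Theorem 4.1] without its Lipschitz condition on the Hessian. The argument for the rate is that of Dennis and Moré [6], written out for completeness. Either radius update may be used.

**Assumption 4.1.** *The Hessian $\nabla^2f$ exists and is continuous.*

**Assumption 4.2.** *For every $k$, $B_k$ is nonsingular and the admissible step chosen in Step 2 is $d_k=-B_k^{-1}g_k$.*

**Theorem 4.1.** *Let Assumptions* 3.1, 3.2, 4.1 *and* 4.2 *hold. Suppose that $x_k\to x^*$, that $H=\nabla^2f(x^*)$ is positive definite, and that*

$$\|(B_k-\nabla^2f(x_k))d_k\|=o(\|d_k\|). \tag{4.1}$$

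*Then all large $k$ belong to $I$, and $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

*Proof.* The steps satisfy (2.6), so case (b) or (c) of Theorem 3.1 gives $g(x^*)=0$. Put $e_k=x_k-x^*$. By Assumptions 4.1 and 4.2 and by (4.1),

$$g_k=He_k+o(\|e_k\|),\qquad -g_k=B_kd_k=Hd_k+o(\|d_k\|). \tag{4.2}$$

Since $H$ is nonsingular, $\|d_k\|=O(\|g_k\|)=O(\|e_k\|)$, and in particular $d_k\to0$. Taylor's formula and (4.2) give

$$f_k-f(x_k+d_k)=\tfrac12d_k^THd_k+o(\|d_k\|^2),\qquad Pred_k=\tfrac12d_k^THd_k+o(\|d_k\|^2).$$

The quotient of these quantities tends to $1$ because $H$ is positive definite. Since $D_k\ge f_k$, every large $k$ is successful, and then $e_{k+1}=e_k+d_k$. Adding the two relations in (4.2) yields $He_{k+1}=o(\|e_k\|)$, and so $\|e_{k+1}\|=o(\|e_k\|)$. □

## 5. Examples

Both examples use update (2.3), $n=1$, $f(x)=x^2/2$ and a constant $B_k$. All the hypotheses of [9, Theorem 3.1] are therefore satisfied. The first example shows that the condition in Theorem 3.1(a) cannot be weakened.

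**Example 5.1.** Convergence to a nonstationary point. Let $c_2\tau<1$, with the other parameters arbitrary, and take $B_k=1$. Choose $\theta\in(\tau,1/c_2)$, and put $q=c_2\theta<1$ and $a=\Delta_0/(\theta-\tau)$. We claim that

$$\Delta_k=q^k\Delta_0,\qquad d_k=-\theta\Delta_k,\qquad x_k=a+\frac{\theta\Delta_k}{1-q}$$

is a run of Algorithm 2.1. The step is admissible, since $\theta<1$, $g_k=x_k>a$ and

$$Pred_k-\tau x_k\Delta_k=\Delta_k\Big((\theta-\tau)x_k-\frac12\theta^2\Delta_k\Big)\ge\Delta_k\Big(\Delta_0-\frac12\Delta_k\Big)>0.$$

The model is exact and $D_k\ge f_k$, so $\rho_k\ge1$ and the step is accepted. Finally, $x_k+d_k=x_{k+1}$ and $c_2|d_k|=\Delta_{k+1}$, which proves the claim. Along this run $g_k\to a>0$.

For the value $c_2=1.25$ used in [9], the example applies to every $\tau<0.8$. It does not affect runs with the explicit step of [9], which are covered by Theorem 3.1(b).

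The second example shows that the usual lower bound (1.4) can be false in case (a), so it cannot serve as the basis for a proof of all of Theorem 3.1.

**Example 5.2.** Failure of the lower bound on the radius. Let $c_2\tau=1$, $\mu\le1/2$, $B_k=-4$, $x_0=1$ and $\Delta_0=1/4$. Suppose that $x_k>0$ and $u_k=\Delta_k/x_k\le1/4$. Take $d_k=-v_kx_k$, where $v_k>0$ solves $v_k+2v_k^2=\tau u_k$. Then $v_k<u_k$ and $Pred_k=\tau x_k\Delta_k$, so the step is admissible. It is accepted because

$$\rho_k\ge\frac{1-v_k/2}{1+2v_k}>\frac12 .$$

Hence $0<x_{k+1}<x_k$ and

$$u_{k+1}=\frac{u_k}{1+v_k-2v_k^2}<u_k,$$

so the construction continues. If $u_k$ had a positive limit, then $v_k$ would have a limit in $(0,1/4)$, which this recursion excludes. Therefore $\Delta_k/\min_{j\le k}|g_j|=u_k\to0$.

## 6. Conclusions

For a continuously differentiable objective that is bounded below, and bounded model matrices, the convergence analysis of the Liu–Ma algorithm needs only a telescoping sum, the mean value theorem, and the observation that a late success forces the next one when the gradients stay away from zero. With the printed update and arbitrary admissible steps, $\liminf_{k\to\infty}\|g_k\|=0$ is guaranteed exactly when $c_2\tau\ge1$. No relation between $c_2$ and $\tau$ is needed for steps satisfying (2.6), or for update (2.4). The superlinear convergence theorem of [9] holds as stated there, and its Lipschitz hypothesis can be dropped.
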